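# Complexity of Learning: A Dichotomy for Everyday Threshold Networks of Polynomial Size and Bounded Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*— We classify the complexity of loading binary tasks into fully connected layered threshold networks whose layer sizes are prescribed in advance. Consider any efficiently constructible family of such networks of polynomial size and bounded depth. Loading takes polynomial time if there is no hidden layer or if the first hidden layer is a single neuron. If that layer has at least two neurons, the problem is NP-complete under randomized reductions, whatever the layer sizes are. Hardness needs only one output and no "don't care" symbols, and it persists when the learner may widen all hidden layers by any constant factor. The same holds at unbounded depth under a restriction on very narrow layers, which is met, for example, whenever all hidden layers have equal size.**

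## I. Introduction

In practice the layer sizes of a neural network are chosen first and its weights are sought afterwards. A hardness theorem is relevant to this situation only if it covers the chosen sizes. Judd [1] proved that loading is NP-complete using specially wired networks. Oláh and Szepesvári [2] asked about "everyday" networks, those with fully connected consecutive layers. Their hardness proofs use don't care symbols and a very narrow hidden layer. They found that tasks without don't cares are easy when neurons are look-up tables, and they concluded that each domain needs its own analysis.

Other results also cover particular shapes or inputs. Blum and Rivest [3] treat two hidden neurons, and larger hidden layers whose output neuron is fixed to be an AND; see also [4]. For non-binary stimuli, Hammer [5] and DasGupta and Hammer [6] treat multilayer threshold networks, and Khot and Saket [7] treat arbitrary functions of a constant number of halfspaces. These arguments show that the first layer has too few hyperplanes to separate the data. On binary stimuli no such argument can work once the first layer is wide enough to copy its input. For wide first layers, hardness follows from lattice assumptions [8], which are not known to follow from the hardness of NP.

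In this article we show that for threshold networks of polynomial size and bounded depth, *no choice of layer sizes makes loading tractable*, apart from two degenerate cases, unless NP = RP. Our reductions receive the architecture as part of their input. They also cover many families of unbounded depth.

The closest earlier work is Hirahara's proof [9] that learning programs and minimizing circuits for partial functions are NP-hard. From it we take the idea of attaching random tables to the variables of a covering problem, so that a hypothesis must store a cover's worth of them. A prescribed architecture raises three further difficulties.

- There may be no spare layer in which to decode the tables.
- The network must store them within a constant factor of its information capacity. Bounds that lose logarithmic factors, such as those of [10], are not enough.
- A narrow layer may be followed by a subnetwork large enough to store all the tables.

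Section IV deals with these. Section III treats narrow first layers by a different method.

## II. Terminology

We use the framework of [2]. Logarithms are to base 2.

### A. Tasks

A *task* is a set of pairs, each consisting of a stimulus in $\{0,1\}^s$ and a response in $\{0,1,*\}^r$. It is *binary* if the don't care symbol $*$ does not occur. A network *performs* a task if it produces every specified response bit.

### B. Architectures

A fully connected layered (FCL) architecture $A$ has a type $(s,n_1,\ldots,n_p)$, where $n_p=r$. Layers $1,\ldots,p-1$ are hidden. Every neuron computes a threshold function $[w\cdot x\ge\theta]$ of the preceding layer, with arbitrary real weights. The *size* of $A$ is $s+\sum_i n_i$, and layer sizes are given in unary.

A task is *performable* by $A$ if some choice of weights performs it. For an integer $K\ge1$, the architecture $KA$ is obtained by multiplying every hidden layer size by $K$.

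### C. Necks

Put $L=\lceil\log s\rceil$. A *neck* is a hidden layer smaller than all earlier hidden layers. Its *stage* consists of all connections between it and the next neck, or the output layer if there is no next neck. A neck is *critical* if it has at most $L^2$ neurons and its stage has more than $s^{1/6}$ connections.

The number of critical necks is bounded in each of the following cases:

- the depth is bounded;
- the number of different layer sizes is bounded;
- the hidden layer sizes strictly decrease;
- every hidden layer has more than $L^2$ neurons.

### D. The computational problem

The *performability problem* asks whether a task is performable by $A$. The *loading problem* asks for the weights.

We call a class of architectures *uniformly hard* if for every $K$ there are a constant $c_0$ and a randomized polynomial time algorithm with the following property. Given a Boolean formula $\varphi$ and **any** member $A$ of the class with $s\ge(|\varphi|+2)^{c_0}$, it outputs a binary task $T$ such that:

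1. if $\varphi$ is satisfiable, then $T$ is always performable by $A$;
2. otherwise, with probability at least $2/3$, $T$ is not performable even by $KA$.

In proving uniform hardness we may assume $r=1$, by setting all other response bits to zero. By the choice of $c_0$ we may assume that $s$ is large, and that an instance of an NP-hard problem obtained from $\varphi$ has size at most $s^{1/30}$. Unused input sites are set to zero. Once a neuron has computed the response, later layers copy it.

## III. Loading with a narrow first layer

Throughout this section $2\le n_1\le s^{1/6}$. As observed in [2], stimuli with different responses must produce different outputs in every layer. We say that a set of halfspaces *separates* a task if any two stimuli with different responses are distinguished by one of them.

### A. Two halfspaces against many

Dinur, Regev and Smyth [11] proved that for every constant $\kappa\ge2$ it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $\kappa$-colorable. Hypergraph coloring was applied to intersections of halfspaces in [4]. We need a version that allows any function of the halfspaces.

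Take $\kappa=2^{3K}$ and give every vertex of the hypergraph $2\kappa+1$ input sites, called its *clones*. All stimuli of the task $T_0$ contain exactly three ones. Three clones of one vertex have response 0. Clones of the three vertices of an edge have response 1.

**Proposition III.1** *If at most $3K$ halfspaces separate $T_0$, then the hypergraph is $\kappa$-colorable.*

*Proof.* Color a site $u$ by recording, for each halfspace $w\cdot x\ge\theta$, whether $w_u\ge\theta/3$. If the three ones of a stimulus have a common color, that color determines which halfspaces contain the stimulus.

Give each vertex a color shared by three of its clones. A monochromatic edge would yield a stimulus with response 0 and a stimulus with response 1 that no halfspace distinguishes. □

### B. Results

We now combine many copies of $T_0$ so that a neuron can be useful in only one group of them. The tool is the Littlewood–Offord lemma, which was used to make threshold gates constant in [12]. In Erdős's form [13] it says the following. If an affine function on the Boolean cube has at least $m$ coefficients of absolute value at least $\mu>0$, then its value at a uniform point lies in a given half-open interval of length $\mu$ with probability at most $m^{-1/2}$.

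**Theorem III.1** *The class of FCL architectures having a first hidden layer of size $2\le n_1\le s^{1/6}$ is uniformly hard. No restriction on the later layers is needed.*

*Proof.* Put $q=\lfloor n_1/2\rfloor$ and $m=(10Kn_1)^2$. Take $q$ *blocks* of input sites, each consisting of $m^2$ copies of the sites of $T_0$, and one additional selector site per block. This uses $O(n_1^5s^{1/30})\le s$ sites.

Draw $s^2$ independent uniform assignments $\xi$ to the blocks, called *backgrounds*. For every block $i$, copy $b$, background $\xi$ and stimulus $x$ of $T_0$, form the following stimulus:

- only selector $i$ is on;
- copy $b$ of block $i$ holds $x$, and the rest of that block is zero;
- the other blocks agree with $\xi$.

Its response is that of $x$.

Suppose the hypergraph has a proper red–blue coloring. For each block use one neuron that fires if the block's selector is off or one of its red clones is on. Use a second neuron in the same way for blue. The AND of these $2q\le n_1$ neurons performs the task.

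Now suppose the hypergraph is not $\kappa$-colorable. Slabs between two parallel hyperplanes have VC dimension $O(s)$. By the uniform convergence theorem [14], with probability $1-o(1)$ the frequency of every slab among the backgrounds is within $O(\sqrt{L/s})\le m^{-1/2}$ of its probability. Assume this, and suppose that $KA$ performs the task.

Consider a first-layer neuron. Let $\mu_{ib}$ be its largest absolute weight on copy $b$ of block $i$, and let $\mu_i$ be the $m$-th largest of the numbers $\mu_{ib}$. Assign the neuron to a block $i^*$ maximizing $\mu_i$. Call the neuron *active* at $(i,b,\xi)$ if its output there depends on $x$.

Fix $i\ne i^*$. Let $\lambda(\xi)$ be the neuron's weighted sum minus its threshold when only selector $i$ is on, block $i$ is zero, and the other blocks agree with $\xi$. Activity implies $\mu_{ib}>0$ and $|\lambda(\xi)|\le3\mu_{ib}$.

Fewer than $m$ of the $m^2$ copies have $\mu_{ib}>\mu_{i^*}$. For any other copy, activity implies $\mu_{i^*}>0$ and $|\lambda(\xi)|\le3\mu_{i^*}$. The function $\lambda$ has at least $m$ coefficients of absolute value at least $\mu_{i^*}$. The last inequality therefore has probability at most $7m^{-1/2}$, and it holds for at most a fraction $8m^{-1/2}$ of the backgrounds. Thus the neuron is active for at most a fraction $9m^{-1/2}$ of the pairs $(b,\xi)$.

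Since $Kn_1\le3Kq$, some block $i$ is assigned at most $3K$ neurons. Since $Kn_1\cdot9m^{-1/2}<1$, there is a pair $(b,\xi)$ at which no other neuron is active. So at most $3K$ halfspaces separate $T_0$, contradicting Proposition III.1. □

## IV. Loading with a wide first layer

Fix constants $C,D,K$. In this section $A$ has $n_1>s^{1/6}$, size at most $s^C$, at most $D$ critical necks, and one output. Asymptotic notation refers to $s\to\infty$, uniformly over these architectures.

### A. A covering problem

A *cover* of a hypergraph is a set of vertices meeting every edge. We recall the construction of Lund and Yannakakis [15] in order to record the size bounds that we need.

**Proposition IV.1** *For every $\Gamma\ge1$ there are constants $k,\Delta$ for which the following is NP-hard. Given an integer $\tau$ and a hypergraph $(V,E)$ with nonempty edges of size at most $k$ and $|V|,|E|\le\Delta\tau$, distinguish the case that a cover of size at most $\tau$ exists from the case that every cover has more than $\Gamma\tau$ vertices.*

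*Proof.* Apply parallel repetition [16] to the regular satisfiability instances of [17], and duplicate vertices to balance the two sides. For any fixed $\eta>0$ this gives a regular bipartite graph of constant degree, a label set $\Sigma$ of constant size, and a constraint $\pi_{xy}(\sigma_x)=\sigma_y$ on each graph edge. It is NP-hard to tell whether all constraints, or at most a fraction $\eta$ of them, can be satisfied.

Let $\tau$ be the number of graph vertices, and let $V$ consist of all pairs of a graph vertex and a label. For each constraint and each $B\subseteq\Sigma$ include the edge

$$\{(x,\sigma):\pi_{xy}(\sigma)\in B\}\cup\{(y,\sigma):\sigma\notin B\}.$$

A satisfying labeling is a cover of size $\tau$.

Conversely, a cover gives each graph vertex a list of labels. Taking $B$ to be the list of $y$ shows that every constraint has a satisfying pair in its two lists. If the cover has size at most $\Gamma\tau$, then for at least half of the constraints both lists have length at most $8\Gamma$. Random choices from the lists then satisfy an expected fraction at least $1/(128\Gamma^2)$. Choose $\eta$ smaller than this. □

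We take $\Gamma=10^6K^2$ and an instance with $\tau,|V|,|E|\le s^{1/30}$. Fix a power of two $\ell_0\ge k\Delta+4k+6$. Let $G$ be an integer, sufficiently large in terms of $C$, $K$ and $\ell_0$.

### B. Measuring the architecture

One of the $D+1$ intervals $(G^iL,G^{i+1}L]$, $0\le i\le D$, does not contain the size of any critical neck. Write it as $(\beta,G\beta]$, so that $L\le\beta=O(L)$.

Let $h\ge1$ be the first layer of size at most $G\beta$, and $j$ the first of size at most $\beta$. Then $2\le h\le j\le p$. The connections between layers $h$ and $j$ form the stages of at most $G\beta$ necks. These necks have at most $G\beta\le L^2$ neurons and are not critical, so there are $O(Ls^{1/6})$ such connections.

The task will use at most $a_0=\lceil s^{1/20}\rceil$ input sites. Put $a_i=n_i$ for $i\ge1$, and define

$$W=\sum_{i=0}^{h-2}a_ia_{i+1},\qquad Q_i=a_ia_{i+1}\log\frac W{a_i},\qquad Q=\sum_{i=0}^{h-2}Q_i .$$

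We have $s^{1/5}\le W\le s^{2C}$. For $i\le h-2$ we also have $G\beta<a_i\le W/L$. Hence $Q\ge W$. Since $x\log(W/x)$ increases in this range,

$$Q_i\ge\tfrac12G\beta\,a_{i+1}\log W.\tag{1}$$

The number $Q$ will measure both what $A$ can store and what $KA$ can store. We distinguish two cases, each with a *key length* $\ell$ and a number $\vartheta$ of *tracks*.

- **Case 1:** $Kn_h\le\log W$. Put $\ell=\ell_0$ and $\vartheta=1$.
- **Case 2:** $Kn_h>\log W$. Put $\ell=\vartheta=4K\beta$.

Call an index $i\le h-2$ *useful* if $W/a_i\ge L^{3/2}$. Its *order* $g_i$ is the largest power of two not exceeding $\frac1{10}\log(W/a_i)$. There are $O(\log L)$ different orders, and each is $\Omega(\log L)$.

For each order $g$ that occurs, let $W_g$ be the sum of $a_ia_{i+1}$ over the useful indices of that order, and let $\bar a_g$ be the largest $a_i$ among them. Put $J_g=\vartheta2^g$. Let $Y_g$ be the largest power of two satisfying

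$$Y_g\ge a_0,\qquad J_g(\tau Y_g+\bar a_g)\le W_g/64,\tag{2}$$

and put $Y_g=0$ if there is none. Finally, let

$$M=\tau\sum_g gJ_gY_g .$$

**Proposition IV.2** $Q/3000\le M\le Q$.

*Proof.* The upper bound follows from (2).

If $i$ is not useful, then $i\ge1$ and $a_{i+1}\le W/a_i<L^{3/2}$. So $Q_i\le2a_iL^{3/2}\log L$, whereas (1) gives $Q_{i-1}=\Omega(a_iL^2)$. These indices therefore contribute $o(Q)$ to $Q$, and

$$\sum_g gW_g\ge(1-o(1))\,Q/20 .$$

Whether or not $Y_g=0$, its definition gives $W_g/64<J_g(2\tau Y_g+2\tau a_0+\bar a_g)$. Hence

$$\tau gJ_gY_g\ge gW_g/128-gJ_g(\tau a_0+\bar a_g).$$

We have $g2^g\le(W/\bar a_g)^{1/5}$ and $\vartheta=O(L)$. Consequently

$$gJ_g\bar a_g\le\vartheta W(W/\bar a_g)^{-4/5}=O(WL^{-1/5}).$$

Also $\tau a_0\le W^{1/2}$, so $gJ_g\tau a_0=O(LW^{7/10})$. Summed over all orders, the subtracted terms are $o(W)$. Thus $M\ge(1-o(1))Q/2560$. □

### C. The task

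A *table of order $g$* has $2^g$ rows and lists every $g$-bit string exactly once. For each vertex $v$, order $g$, integer $0\le y<Y_g$ and track $1\le t\le\vartheta$, draw an independent uniformly random table of order $g$.

We divide the bits of these tables into *keys* $R_{v,\omega}\in\{0,1\}^\ell$. They are indexed by *cells* $\omega=(g,y,\rho,c)$, where $0\le\rho<2^g$ is a row number.

- In Case 1, $\ell$ divides $g$. For $1\le c\le g/\ell$, the key is the $c$-th group of $\ell$ bits in row $\rho$ of the table $(v,g,y,1)$.
- In Case 2, for $1\le c\le g$, bit $t$ of the key is entry $(\rho,c)$ of the table $(v,g,y,t)$.

If $m$ denotes the number of cells, then $M=\tau\ell m$. So $M$ is the number of key bits belonging to $\tau$ vertices.

A *query* is a triple $(e,\omega,z)$ with $e\in E$, $\omega$ a cell, and $z\in\{0,1\}^\ell$. In Case 1 every query is called *regular*. In Case 2 a query is regular if for every $v\in e$ the integer inner product $R_{v,\omega}\cdot z$ is within $\ell^{2/3}$ of $\ell/4$.

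The task $T$ consists of those regular queries for which

$$R_{v,\omega}\cdot z\bmod2$$

has the same value for all $v\in e$. This common value is the response.

To encode queries as stimuli, let $\alpha_i$ be the largest power of two not exceeding $a_i/4$. A *one-hot* field has one site for each possible value. The stimulus contains:

- $e$ and $y\bmod\alpha_0$, each in a one-hot field;
- $g$, $y$ and $\rho$ in binary;
- in Case 1, the pair $(c,z)$ in a one-hot field;
- in Case 2, $c$ in a one-hot field and the bits of $z$.

This takes $|E|+\alpha_0+O(L)\le a_0$ sites. The encoding is injective and does not depend on the keys. There are $|E|m2^\ell=s^{O(1)}$ queries, so $T$ can be constructed in polynomial time.

### D. Storing a cover

The next construction groups equal rows of a table, in the manner of Lupanov [18], and stores the position of a row in a single weight. The possibility of storing logarithmically many bits per weight also underlies the results of [19] and [20].

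**Proposition IV.3** *If $(V,E)$ has a cover of size at most $\tau$, then $T$ is performable by $A$ for every choice of the tables.*

*Proof.* List the cover as $v_0,\ldots,v_{\tau-1}$, with repetitions if necessary. For each edge choose $x(e)$ with $v_{x(e)}\in e$. The bits of $x(e)$ are linear functions of the one-hot field of $e$. It suffices to compute $R_{v_{x(e)},\omega}\cdot z\bmod2$ on regular queries. Define the *address* of a query to be

$$u=x(e)Y_g+y,\qquad 0\le u<\tau Y_g .$$

*Allocation of neurons.* In each of the layers $1,\ldots,h-1$, reserve a quarter of the neurons for the bits of $x(e)$, the fields describing $g,y,\rho,c,z$, and a unary counter with $\vartheta$ neurons. These take $O((2^{\ell_0}C+K)\beta)$ neurons, with an absolute implied constant. They fit by the choice of $G$.

Let $i$ be useful, with $Y_{g_i}>0$. In layer $i$ place $\alpha_i$ *tags* $\chi_\nu$, which indicate $u\equiv\nu\pmod{\alpha_i}$ on queries of order $g_i$. For $i\ge1$ each tag is a conjunction of available bits and their negations, because $\alpha_i$ and $Y_{g_i}$ are powers of two. For $i=0$ the tags are already in the stimulus, because $\alpha_0$ divides $Y_{g_0}$.

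In layer $i+1$ place $\lfloor a_{i+1}/4\rfloor$ *units* of order $g_i$, each consisting of two neurons. Altogether we use at most a quarter, a quarter and a half of any hidden layer.

A unit can test any system of integer affine equations in the outputs of layer $i$. Indeed, sufficiently large multipliers combine the system into one equation $\lambda=0$, whose indicator is $[\lambda\ge0]-[\lambda\ge1]$. We say that the unit *fires* if the system holds.

*Distribution of work.* Give each of these units the *reach* $\alpha_i$. The total reach of the units of order $g$ is at least $W_g/64$.

There are $J_g$ *jobs* of order $g$, namely the pairs $(t,\pi)$ of a track and a $g$-bit string. Assign units to each job until their total reach is at least $\tau Y_g$. Each job overshoots by less than $\bar a_g$, so by (2) there are enough units. For each job, divide the addresses into intervals, one per unit, with no interval longer than the reach of its unit.

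Consider a unit for the job $(t,\pi)$. The addresses in its interval have distinct tags. Each such address $u'$ specifies a table on track $t$, and $\pi$ occurs in exactly one row $\rho'$ of that table. For the tag $\nu$ of $u'$ put $d_\nu=u'2^g+\rho'$. For unused tags put $d_\nu=-1$.

The unit tests that the query has the right order and that

$$u2^g+\rho=\sum_\nu d_\nu\chi_\nu .$$

This holds exactly when $u$ lies in its interval and the queried row on track $t$ equals $\pi$. The unit also tests one more condition:

- in Case 1, that the $c$-th group of $\pi$ has odd inner product with $z$;
- in Case 2, that $\pi_c=z_t=1$.

Each of these is an affine equation in the carried fields.

*The response.* At most one unit per track fires. In Case 1 the number of firing units is the required response. In Case 2 it is the integer $R_{v_{x(e)},\omega}\cdot z$. Let the counter in each layer hold the number of units that fired in earlier layers. The total is then an affine function of layer $h-1$.

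In Case 1, one neuron of layer $h$ outputs it. In Case 2 we have $n_h=\Omega(L)$, so $h<p$ and $n_h\ge2\ell^{2/3}+1$. Layer $h$ compares the total with every integer within $\ell^{2/3}$ of $\ell/4$. On regular queries its parity is an affine function of these comparisons, and one neuron of layer $h+1$ outputs it. □

### E. A cover is necessary

The *summary* of a configured network $KA$ is the following map $H$ on the set of all queries. In Case 1 it is the output of the network. In Case 2 it is the output of layer $j$.

In both cases the output of the network is a function of the summary. The number $\sigma$ of summary bits is 1 in Case 1 and at most $K\beta$ in Case 2. Thus

$$\sigma+2k+2\le\ell/2,\qquad k\Delta\le\ell.\tag{3}$$

Put $\varepsilon=2^{-k-3}/\Delta$. We first count summaries approximately, using the neuron-by-neuron count of Baum and Haussler [21].

**Proposition IV.4** *There is a family $\mathcal N$ of at most $2^{20K^2Q}$ summaries, independent of the keys, such that every summary differs from some member of $\mathcal N$ on at most a fraction $\varepsilon$ of the queries.*

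*Proof.* On $N$ points, a neuron with fewer than $d$ inputs computes at most $(N+1)^d$ functions, and at most $(3N/d)^d$ if $N\ge d$ [14].

Ignoring unused input sites, $KA$ has $O(W)$ weights up to layer $j$. In Case 1, everything after layer $h$ is described by a truth table of at most $2^{Kn_h}\le W$ bits. As there are $s^{O(1)}$ queries, there are $2^{O(WL)}$ summaries in either case.

Let $\mathcal N$ be a maximal family of summaries that pairwise differ on more than a fraction $\varepsilon$ of the queries. Put $N=WL^2$. Since $2^{O(WL)}(1-\varepsilon)^N<1$, some sequence of $N$ queries distinguishes all members of $\mathcal N$. We bound the logarithm of the number of behaviors on this sequence.

Because $W/a_i\ge L$, layers $1,\ldots,h-1$ contribute at most

$$\sum_{i=0}^{h-2}2K^2a_ia_{i+1}\log(3N/a_i)\le8K^2Q .$$

By (1), layer $h$ contributes at most

$$2K^2G\beta\,a_{h-1}\log(3N)\le8K^2Q_{h-2}.$$

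The rest contributes at most $W$ in Case 1, and $O(L^2s^{1/6})=o(W)$ in Case 2. The sum is at most $20K^2Q$. □

In Case 2 we have not counted the layers after $j$. They are allowed to know all the keys.

**Proposition IV.5** *If every cover of $(V,E)$ has more than $\Gamma\tau$ vertices, then with probability $1-o(1)$ the task $T$ is not performable by $KA$.*

*Proof.* In Case 2 each individual key is uniform, since its bits come from independent tracks. Its inner product with a uniform $z$ is therefore binomial with parameters $\ell$ and $1/4$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ at most a fraction $\varepsilon$ of the queries are irregular. In Case 1 none are.

*Short lists.* Fix $H_0\in\mathcal N$, an edge $e$ and a cell $\omega$. Consider real functions of $z$, with the inner product given by the uniform distribution. Let $P$ be the orthogonal projection onto the functions that depend only on $H_0(e,\omega,z)$. Put $\psi_\xi(z)=(-1)^{\xi\cdot z}$, and define

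$$\Lambda(H_0,e,\omega)=\{\xi\in\mathbb F_2^\ell:\ \|P\psi_\xi\|\ge2^{-k-1}\}.$$

The $\psi_\xi$ form an orthonormal basis, so $\sum_\xi\|P\psi_\xi\|^2=\operatorname{rank}P\le2^\sigma$. By (3),

$$|\Lambda(H_0,e,\omega)|\le2^{\ell/2}.\tag{4}$$

These lists do not depend on the keys.

*What performability implies.* Suppose that at most a fraction $\varepsilon$ of the queries are irregular, and that $KA$ performs $T$ with summary $H$. Choose $H_0\in\mathcal N$ within distance $\varepsilon$ of $H$.

Call $(e,\omega)$ *bad* if, for more than a fraction $2^{-k-2}$ of the strings $z$, the query $(e,\omega,z)$ is irregular or $H$ and $H_0$ differ on it. The number of bad pairs is at most

$$2^{k+3}\varepsilon|E|m\le\tau m .$$

Take a pair that is not bad. Let $S(z)=1$ if the inner products $R_{v,\omega}\cdot z$, $v\in e$, are all even. Let $S(z)=-1$ if they are all odd, and $S(z)=0$ otherwise. Write $R_{I,\omega}=\sum_{v\in I}R_{v,\omega}$, the sum being over $\mathbb F_2$. Then

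$$S=\prod_{v\in e}\frac{1+\psi_{R_{v,\omega}}}2-\prod_{v\in e}\frac{1-\psi_{R_{v,\omega}}}2=2^{1-|e|}\sum_{I\subseteq e,\ |I|\text{ odd}}\psi_{R_{I,\omega}} .$$

The set where $S=1$ is a subspace of codimension at most $k$. So $S\ne0$ with probability at least $2^{-k}$.

Apply to $H_0(e,\omega,z)$ the function that turns the network's summary into its output. Encode the result as $F(z)=1$ for output 0 and $F(z)=-1$ for output 1. Where $S\ne0$, we have $F=S$ unless the query is irregular or $H\ne H_0$. Therefore

$$\langle F,S\rangle\ge2^{-k}-2\cdot2^{-k-2}=2^{-k-1}.$$

Since $S$ is an average of characters, one of them has inner product at least $2^{-k-1}$ with $F$. Moreover $PF=F$ and $\|F\|=1$. Hence there is a nonempty set $I(e,\omega)\subseteq e$ with

$$R_{I(e,\omega),\omega}\in\Lambda(H_0,e,\omega).\tag{5}$$

For bad pairs put $I(e,\omega)=\emptyset$.

It remains to bound the probability of the following event $\mathcal E$: there are $H_0\in\mathcal N$ and sets $I(e,\omega)\subseteq e$, at most $\tau m$ of them empty, such that (5) holds for all the nonempty ones.

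*Rank gives a cover.* Suppose first that all key bits are independent and uniform. Fix $H_0$ and the sets $I(e,\omega)$. For each cell $\omega$, form the matrix over $\mathbb F_2$ whose rows are the incidence vectors of the sets $I(e,\omega)$. Let $d_\omega$ be its rank.

Choose $d_\omega$ columns spanning its column space. A row that vanishes on these columns is zero. The corresponding vertices therefore meet every edge $e$ with $I(e,\omega)\ne\emptyset$. Adding one vertex for each remaining edge gives a cover. Summing over the cells, we obtain

$$\sum_\omega d_\omega\ge(\Gamma-1)\tau m .$$

Linearly independent rows give independent uniform sums of keys, and different cells are independent. By (4), all the conditions (5) hold with probability at most $2^{-(\Gamma-1)M/2}$.

By (3), there are at most $2^{k|E|m}\le2^M$ choices for the sets. By Propositions IV.2 and IV.4, there are at most $2^{60000K^2M}$ choices for $H_0$. Since $\Gamma=10^6K^2$, the event $\mathcal E$ has probability at most $2^{-2M}$ for independent bits.

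*Returning to the tables.* A particular table with $n=2^g$ rows is at most $n^n/n!\le3^n$ times as likely under our distribution as under independent bits. The total number of rows is at most

$$\frac{|V|\ell m}{\min_i g_i}\le\frac{\Delta M}{\min_i g_i}=o(M).$$

Thus $\mathcal E$ has probability at most $2^{-2M+o(M)}=o(1)$ under the actual distribution. □

### F. Results

Propositions IV.1, IV.3 and IV.5 together prove the following.

**Theorem IV.1** *For all constants $C$ and $D$, the class of FCL architectures having a first hidden layer of size $n_1>s^{1/6}$, size at most $s^C$, and at most $D$ critical necks is uniformly hard.*

## V. Binary tasks: when loading takes polynomial time

We can now state the main result. A sequence $(A_s)$, where $A_s$ has $s$ inputs, is *constructible* if $A_s$ can be written down in time polynomial in $s$. In particular it has polynomial size.

**Theorem V.1** *Let $(A_s)$ be a constructible sequence of FCL threshold architectures with a bounded number of critical necks; for example, one of bounded depth, or one of any depth with equal hidden layers. Consider binary tasks.*

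*(a) If each $A_s$ has no hidden layer or has $n_1=1$, then loading can be done in polynomial time.*

*(b) If each $A_s$ has a hidden layer and $n_1\ge2$, then performability is NP-complete under randomized reductions. Moreover, unless* NP = RP*, there is no constant $K$ for which a randomized polynomial time algorithm loads into $KA_s$ every task performable by $A_s$.*

*Proof.* Without a hidden layer, loading is linear programming, as noted in [2]. If $n_1=1$, the output depends on a single bit. A task with one response string is then performable, and a task with more than two is not. A task with exactly two is performable precisely when its two groups of stimuli are linearly separable, since each output neuron may copy the bit, negate it, or be constant. This proves (a).

Performability is in NP, because threshold functions on the cube have integer weights of polynomial length. Given a formula, construct $A_s$ for a sufficiently large $s$, polynomial in the length of the formula. Then apply Theorem III.1 or Theorem IV.1, according to the value of $n_1$. This proves hardness.

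Finally, the output of a loading algorithm for $KA_s$ can be checked against the task. Such an algorithm would put satisfiability in BPP, which implies NP = RP. □

Don't care symbols are thus unnecessary for hardness when $n_1\ge2$. They do make a difference when $n_1=1$.

**Proposition V.1** *Let $(A_s)$ be constructible, with a first hidden layer of one neuron and at least $s^\delta$ outputs for a constant $\delta>0$. Then performability of tasks with don't care symbols is NP-complete.*

*Proof.* Given a 3-CNF formula, take one input site for each literal and one extra site $o$. Identify stimuli with sets of sites. Consider the following pairs:

- $(\emptyset,\{o\})$;
- $(\{x\},\{\neg x\})$ for each variable $x$;
- $(\{o\},B)$ for each clause $B$.

For a polynomially large $s$ we can give each pair its own output. This output must be 0 on the first member and 1 on the second, and it is unspecified elsewhere. The task is performable exactly when one halfspace separates every pair.

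Suppose such a halfspace exists. Passing to its complement on the cube if necessary, write it as $w\cdot x\ge\theta$ with $\theta>0$. Call a literal true if its weight is less than $\theta$. Exactly one literal of each variable is true. Since $\{o\}$ is inside the halfspace, every clause is outside it and so contains a true literal.

Conversely, given a satisfying assignment, use weight $-3$ for true literals, weight 1 for false literals and for $o$, and threshold 1. □

## VI. Conclusion

For everyday threshold networks of polynomial size and bounded depth, the worst-case complexity of loading binary tasks need not be examined architecture by architecture. It is decided by whether there is a first hidden layer with at least two neurons. Unless NP = RP, neither removing don't cares nor widening the hidden layers by a constant factor makes the hard cases tractable. The polynomial algorithm of [2] for multilayer networks therefore depends essentially on look-up table neurons.

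Our result has limits. The reductions are randomized, and the degree of the polynomial in Section IV depends on $C$, $D$ and $K$. We treat threshold neurons only. At unbounded depth, among families of polynomial size, we have not proved NP-hardness for those with both $n_1>s^{1/6}$ and an unbounded number of critical necks. We conjecture that Theorem V.1 holds for them as well.
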